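# Bilevel Reinforcement Learning Without Coverage: Reward-Free Policy Covers and Global Responses at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond the tabular case, guarantees for bilevel reinforcement learning assume that the lower problem needs no real exploration. They impose a Polyak–Łojasiewicz (PL) inequality, feature excitation, or regularization strong enough to keep the follower near a reference policy. We show that the missing coverage can be constructed instead. For any episodic MDP and any $d$ features, a reward-free polynomial-time algorithm uses $n\cdot\mathrm{poly}(d,H,\log n)$ episodes and returns a single mixture of policies. On the states where actions matter for some reward with linear action gaps, this mixture dominates the state distribution of every policy, up to a polynomial factor and additive mass $\widetilde O(1/n)$. One dataset from the mixture determines the globally optimal regularized responses to a whole family of such rewards, at any temperature, with trajectory KL error $\widetilde O(1/n)$. Both rates are optimal in $n$. Consequently an exact follower can be simulated at polynomial cost per trajectory. In particular, squared hypergradient norm $\varepsilon$ is reached with $\widetilde O(\varepsilon^{-3/2})$ episodes, of which the lower level uses $\widetilde O(\varepsilon^{-1})$.

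## 1 Introduction

In bilevel reinforcement learning (BRL), a leader chooses a reward, a follower optimizes it, and the leader's loss is measured on the follower's trajectories. Each change of reward poses a new control problem, whose solution may visit states that no earlier policy reached.

Existing continuous-state analyses assume this difficulty away. Gaur et al. (2025) and Saxena et al. (2026) require a PL inequality. Gaur, Saxena and Aggarwal (2026) show that PL can fail, and replace it by linear value realizability, a nondegenerate Fisher matrix, feature excitation and a sufficiently large temperature $\tau$. Their $\widetilde O(\varepsilon^{-2})$ bound concerns a local response near the reference policy.

Keeping realizability and dropping the rest is hard even for one reward. When all action values are linear, Weisz et al. (2023) learn a near-optimal policy from polynomially many episodes, and they leave polynomial running time open. BRL needs more than a solution to that problem. The reward changes adaptively, and the leader needs the follower's *trajectory law*, not just a policy of similar value. A value guarantee of order $n^{-1/2}$ controls that law only to order $n^{-1/4}$ in total variation, and for one reward only. This suggests the following question.

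*Can one efficient, reward-free exploration phase supply the coverage needed to recover every global response at the optimal statistical rate?*

We prove that it can.

- **Coverage as a theorem.** We construct a policy mixture with polynomial concentrability on all decision-relevant states, at the optimal additive rate $1/n$ (Theorem 1). Only differences between action values must be linear. Their coefficient norm enters polylogarithmically, so realizability near the reference policy suffices.
- **All responses from one dataset.** We recover each response with KL error $\widetilde O(1/(\tau^2n))$, together with its derivative in the reward parameter (Theorem 2). Any leader algorithm designed for an exact follower therefore keeps its sample exponent (Corollary 3).
- **Bilevel stationarity.** We obtain $\widetilde O(\varepsilon^{-3/2})$ sample complexity for the global response at every $\tau>0$, with polynomial dependence on the horizon and on $1/\tau$ (Theorem 4).

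| Work | Continuous states | Assumed geometry or coverage | Samples |
|---|---|---|---|
| Gaur et al. (2025) | yes | PL | $\widetilde O(\varepsilon^{-3})$ |
| Zeng et al. (2026) | no | PL, Hessian conditions | $\widetilde O(\varepsilon^{-3})$ |
| Saxena et al. (2026) | yes | PL, nonsingular Hessian | $\widetilde O(\varepsilon^{-2})$ |
| Gaur, Saxena, Aggarwal (2026) | yes | Fisher gap, excitation, large $\tau$ | $\widetilde O(\varepsilon^{-2})$ |
| This work | yes | none | $\widetilde O(\varepsilon^{-3/2})$ |

*Table 1. Samples for squared hypergradient norm $\varepsilon$, ignoring approximation floors. The representation assumptions differ between rows; ours is A2.*

## 2 Problem Formulation

**MDP and sampling access.** The MDP has horizon $H$, disjoint measurable state spaces $\mathcal S_1,\dots,\mathcal S_H$, and a finite action set $\mathcal A$. The reset law and transitions are unknown. The learner can only run episodes from reset. Policies are Markov and randomized, and a *mixture* draws one policy at the start of an episode. We write $Q^{\pi,r}$ for the unregularized action value of a bounded reward $r$, and $\mathrm{Adv}^{\pi,r}$ for its advantage. For any function $Q$, we write $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$. Running time counts real arithmetic operations.

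**Linear action gaps.** Features $\phi(s,a)\in\mathbb R^d$, with $\|\phi\|\le1$, can be evaluated at visited states. A reward $r$ is **$B$-realizable** if, for every policy $\pi$ and step $h$, some $\theta$ with $\|\theta\|\le B$ satisfies
$$Q^{\pi,r}(s,a)-Q^{\pi,r}(s,a')=\langle\phi(s,a)-\phi(s,a'),\theta\rangle\qquad(s\in\mathcal S_h,\ a,a'\in\mathcal A).\tag{1}$$
We call such a $\theta$ a *coefficient* of $(r,\pi,h)$. A function $f$ on $\mathcal S_h$ is regarded as a reward paid at step $h$, and $\mathbb E_\pi f$ means $\mathbb E_\pi f(s_h)$. A state is **$\alpha$-relevant** if the gap in (1) is at least $\alpha$ there for some 1-realizable reward, some policy and some pair of actions.

**Lower and upper objectives.** Fix a positive reference policy and $\tau>0$. The follower maximizes
$$J_r(\pi)=\mathbb E_\pi\sum_h r(s_h,a_h)-\tau\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_{\rm ref}})$$
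over all policies. Put $F^\tau_s(Q)=\tau\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\tau}$. The response is $\pi_r\propto\pi_{\rm ref}e^{Q^*/\tau}$, where $Q^*(s,a)=r(s,a)+\mathbb E[F^\tau_{s'}(Q^*)\mid s,a]$. Telescoping this recursion gives
$$J_r(\pi_r)-J_r(\pi)=\tau\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_r}).\tag{2}$$

**Bilevel problem and stationarity target.** The leader chooses $x\in\mathbb R^{d_x}$, and we write $\pi_x=\pi_{r_x}$. A tuple $\boldsymbol\xi$ consists of $I$ independent trajectories of $\pi_x$. Feedback $Y$ has a fixed conditional law given $\boldsymbol\xi$. We seek $x$ with $\|\nabla\Phi(x)\|^2\le\varepsilon$, where $\Phi(x)=\mathbb E\,L(x;\boldsymbol\xi,Y)$.

**Response-chain correction.** Differentiating the recursion for $Q^*$ gives $\nabla_xQ^*=Q^{\pi_x,\nabla r_x}$. Hence, as in Thoma et al. (2024) and Yang et al. (2025),
$$\nabla\Phi(x)=\mathbb E[\nabla_xL+L\,S_x],\qquad S_x=\tau^{-1}\sum_h\mathrm{Adv}^{\pi_x,\nabla r_x}(s_h,a_h).\tag{3}$$
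For a tuple, the score $S_x$ is summed over its trajectories.

## 3 Proposed Approach

**Probe policy.** Let $\pi_0(\cdot|s)$ be a 2-approximate G-optimal design for the vectors $(1,\phi(s,a))$. It is computable in polynomial time (Khachiyan, 1996). Define
$$\psi(s,a)=\phi(s,a)-\phi(s,\pi_0),\qquad\Sigma(s)=\mathbb E_{a\sim\pi_0}[\psi\psi^\top],\qquad|w|_s=(w^\top\Sigma(s)w)^{1/2}.$$
With $D=4d$, the design property gives $\psi\psi^\top\preceq D\Sigma(s)$ for every action. Thus
$$|w|_s\le\max_a|\langle\psi(s,a),w\rangle|\le\sqrt D\,|w|_s.\tag{4}$$

**Parameters.** The inputs are $n\ge2$, $B\ge1$ and $\delta\in(0,1)$. For an integer $T$, set
$$M=(d+1)^2d^2,\quad Z=T\sqrt D,\quad c=8\sqrt DHZ,\quad\eta=\frac1{16c^4},\quad\sigma=\frac{\eta^3}{4M},\quad\kappa=\frac{\sigma\eta}{14},$$
$$B_0=n\sqrt DB,\qquad\sqrt\lambda=\kappa^{\lceil\log_2n\rceil+1}/B_0.$$
Take the least $T\ge2$ with $T>dH\log_2(T^2/\lambda)$. Since $\log(1/\lambda)=O(\log n\log(dHT)+\log B)$, we have $T=O(dH\log^2(dHnB))$. The batch size is $N=\lceil c_0ndT^2\kappa^{-2}\log(1/(\kappa\delta))\rceil$, for a large absolute constant $c_0$.

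**Weighted Fisher matrices.** For each step $h$ we store a matrix $\Lambda_h$ and a list $\mathcal L_h$ of pairs (mixture, weight function). Initially $\Lambda_h=\lambda I_d$ and $\mathcal L_h=\{(\pi_0,0)\}$. For $s\in\mathcal S_h$, put
$$\ell(s)=\big(\operatorname{tr}\Lambda_h^{-1}\Sigma(s)\big)^{1/2},\qquad\bar\ell=\min(\ell,n),\qquad\mathcal G=\{s:\ell(s)\le n\}.$$
Then $|w|_s\le\|w\|_{\Lambda_h}\ell(s)$. Throughout, $0/0=0$.

The mixture $\mu_{i,\pi}$ draws $(\mu,\omega)$ uniformly from $\mathcal L_i$. It follows $\mu$ before step $i$, $\pi_0$ at step $i$, and $\pi$ afterwards. Each of its episodes records
$$z=Z^{-1}|\mathcal L_i|\,\omega(s_i)\,\Lambda_i^{-1/2}\psi(s_i,a_i).$$

**Algorithm 1 (reward-free cover).** Here $\widehat{\mathbb E}$ is the average over the latest batch.

*Batch$(\mu)$.* Run $N$ fresh episodes of $\mu$. If $\widehat{\mathbb E}\,\bar\ell(s_h)>1$ for some $h$, choose one such $h$ and set $\omega=\bar\ell/\ell^2$. Append $(\mu,\omega)$ to $\mathcal L_h$, add $\widehat{\mathbb E}[\omega(s_h)\Sigma(s_h)]$ to $\Lambda_h$, and **restart the round**.

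*Calibrate$(i,j)$, for $i<j$.* On $\mathcal S_j$ let $\Omega=\mathbf 1_{\mathcal G}\Lambda_j^{-1/2}\Sigma\Lambda_j^{-1/2}/\ell$ and $\varpi=\operatorname{tr}\Omega=\mathbf 1_{\mathcal G}\ell$. Start from the predictor $m\equiv0$, where $m:\mathcal S_j\to\mathbb R^d$.

1. Run Batch$(\mu_{i,\pi_0})$. With $\chi=(1,m)\otimes\operatorname{vec}\Omega$, compute $\widehat R=\widehat{\mathbb E}[(z-m(s_j))\chi(s_j)^\top]$.
2. If $\|\widehat R\|_F>\kappa$, replace $m$ by the pointwise projection of $m+\widehat R\chi/(8\varpi)$ onto the unit ball and return to step 1. Abort after more than $16/\kappa^2$ updates.
3. By Carathéodory elimination, find at most $M$ sampled states $s^l$ and weights $t_l\ge0$ that reproduce $\widehat{\mathbb E}[(1,m)(1,m)^\top\otimes\Omega]$. Return $m_l=m(s^l)$ and $\Omega_l=t_l\Omega(s^l)$.

*Plan$(j,u)$.* On $\mathcal S_j$ let $f_u(s)=\mathbf 1_{\mathcal G}\big(|\Lambda_j^{-1/2}u|_s-\eta\ell(s)\big)_+$. Start from $\hat\pi=\pi_0$.

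1. For $i=j-1,\dots,1$, run Batch$(\mu_{i,\hat\pi})$ and set $\hat v_i=Z\Lambda_i^{-1/2}\widehat{\mathbb E}[zf_u(s_j)]$. On $\mathcal G\cap\mathcal S_i$, make $\hat\pi$ greedy for $\langle\psi,\hat v_i\rangle$.
2. Run Batch$(\hat\pi)$.

*Round.* Run Batch$(\pi_0)$. For each $i<j$, run Calibrate$(i,j)$, and then Plan$(i,m_l)$ for every returned $m_l$. If the round finishes, output the uniform mixture $\bar\mu$ of $\mu_{1,\pi_0},\dots,\mu_{H,\pi_0}$.

**Why calibration matters.** An ordinary exploration bonus need not have linear action gaps, so regression cannot plan for it. The directions that give realizable bonuses are unknown. Calibration finds some of them by predicting an earlier feature from a later state. Since $\chi$ contains $m$ itself, the predictor's second moments match its cross moments with $z$. This forces the returned vectors that matter to lie near valid directions. Trying the others costs only polynomially many batches.

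**Algorithm 2 (responses from stored data).** Run Algorithm 1 with $2B$ in place of $B$. For each $j$, collect $n$ fresh episodes that follow $\bar\mu$ before step $j$ and $\pi_0$ from then on. Write $(s_j^k,a_j^k)$ for their step-$j$ pairs. For $s\in\mathcal S_j$, set
$$\Gamma_j=B^{-2}I_d+\sum_k\Sigma(s_j^k),\qquad e(s)=\big(\operatorname{tr}\Gamma_j^{-1}\Sigma(s)\big)^{1/2},$$
$$\mathrm{shr}_s(y)=\operatorname{sign}(y)\min\{(|y|-\sqrt D\beta e(s))_+,\,2H\}.$$
The radius $\beta$ is given in Appendix B.6.

The routine Backup$(r,F)$ takes a reward and an aggregator $F_s$, which is either $F_s^\tau$ or averaging under a policy. For $j=H,\dots,1$, it evaluates $y_j=\sum_{h\ge j}r(s_h,a_h)+\sum_{h>j}\widehat F(s_h)$ on dataset $j$ and sets
$$\hat\theta_j=\Gamma_j^{-1}\sum_k\psi(s_j^k,a_j^k)y_j^k,\qquad\widehat A(s,a)=\mathrm{shr}_s\langle\psi(s,a),\hat\theta_j\rangle,\qquad\widehat F(s)=\mathrm{shr}_s\,F_s(\langle\psi,\hat\theta_j\rangle).$$
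Backup$(r_x,F^\tau)$ gives the actor $\hat\pi_x\propto\pi_{\rm ref}e^{\widehat A/\tau}$. Backup with reward $\partial_ir_x$ and averaging under $\hat\pi_x$ gives a second output $\widehat A'$. Coordinate $i$ of the score estimate $\widehat S_x$ is $\tau^{-1}\sum_h[\widehat A'(s_h,a_h)-\widehat A'(s_h,\hat\pi_x)]$.

**Algorithm 3 (upper updates).** Fix $x_0$ and a step length $\varrho$. Let $k_0=\lceil1/\varrho\rceil$ and $\hat g_x=\nabla_xL+L\widehat S_x$. At iteration $t$:

1. If $k_0$ divides $t$, let $v_t$ be the average of $\hat g_{x_t}$ over $k_0^2$ labelled tuples from $\hat\pi_{x_t}$.
2. Otherwise, let $v_t$ be $v_{t-1}$ plus the average, over $k_0$ labelled tuples from $\hat\pi_{x_{t-1}}$, of
$$W=\hat g_{x_t}-\hat g_{x_{t-1}}+\langle\widehat S_{x_{t-1}},x_t-x_{t-1}\rangle\hat g_{x_t}.$$
3. If $\|v_t\|\le\sqrt\varepsilon/2$, return $x_t$. Otherwise set $x_{t+1}=x_t-\varrho v_t/\|v_t\|$.

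## 4 Theoretical Analysis

Theorem 1 needs no assumption on the MDP. The other results use two assumptions.

**Assumption A1 (regularity).** The reward $r_x$ and loss $L$ are $C^2$ in $x$. Their values, gradients and Hessians have norm at most one. Values and gradients can be evaluated.

*Context.* Other bounds reduce to these by rescaling $(r,\tau)$ and $(L,\varepsilon)$.

**Assumption A2 (linear action gaps).** Every $r_x$ and every $\partial_ir_x$ is $B$-realizable.

*Context and role.* A2 holds if these rewards have linear action values under all policies, as in a linear MDP. It allows an arbitrary nonlinear baseline and says nothing about which features can be reached. It suffices to verify (1) near the reference policy (Proposition 12). A2 is not comparable to the realizability condition of Gaur, Saxena and Aggarwal. They require full regularized values to be linear over a parametric neighborhood, while we require only unregularized gaps, over a nonparametric one.

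### 4.1 Main Result

**Theorem 1 (reward-free policy cover).** For every MDP and feature map, Algorithm 1 uses $n\cdot\mathrm{poly}(d,H,\log(nB/\delta))$ episodes. Its running time is polynomial in this number and $|\mathcal A|$. With probability at least $1-\delta$, for every step $h$, every $B$-realizable $f:\mathcal S_h\to[0,1]$ and every policy $\pi$,
$$\mathbb E_\pi f\le C\Big(\mathbb E_{\bar\mu}f+\frac1n\Big),\qquad C=5c^4=\mathrm{poly}(d,H,\log(nB)).$$
In particular, $\mathbb P_\pi(s_h\in E)\le C\big(\mathbb P_{\bar\mu}(s_h\in E)+1/n\big)$ for every measurable set $E$ of $(16d^{3/2}/B)$-relevant states.

**Theorem 2 (all global responses).** Assume A1–A2, and fix $\tau>0$ and $R_x\ge1$. There is $\mathcal C=\mathrm{poly}\big(d,d_x,H,\log(nBR_x(2+1/\tau)/\delta)\big)$ such that Algorithm 2 collects at most $\mathcal Cn$ episodes without reading any reward. With probability at least $1-3\delta$, simultaneously for all $\|x-x_0\|\le R_x$,
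$$\mathrm{KL}(\mathbb P_{\hat\pi_x}\|\mathbb P_{\pi_x})+\mathrm{KL}(\mathbb P_{\pi_x}\|\mathbb P_{\hat\pi_x})\le\min\Big\{\frac{\mathcal C}{\tau^2n},\ \frac1\tau\sqrt{\frac{\mathcal C}n}\Big\},$$
$$\mathbb E_{\hat\pi_x}\|\widehat S_x-S_x\|^2\le\frac{\mathcal C(\tau^{-2}+\tau^{-4})}n.$$
Each $\hat\pi_x$ and $\widehat S_x$ is computed in polynomial time without further interaction.

**Corollary 3 (simulating an exact follower).** Suppose a leader adaptively draws $N'$ trajectories from exact responses $\pi_x$ with $\|x-x_0\|\le R_x$. On the event of Theorem 2, substituting $\hat\pi_x$ changes the law of its whole transcript by at most $\sqrt{\mathcal CN'/(2\tau^2n)}$ in total variation.

This follows from the chain rule for KL and Pinsker's inequality.

**Theorem 4 (bilevel stationarity).** Assume A1–A2 and let $\tau>0$ and $\varepsilon\in(0,1)$. For suitable $n$ and $\varrho$, Algorithms 1–3 return $x$ with $\|\nabla\Phi(x)\|^2\le\varepsilon$ with probability at least $1-4\delta$. They run in polynomial time, using $\mathcal C'\varepsilon^{-1}$ reward-free episodes and $\mathcal C'\varepsilon^{-3/2}$ labelled tuples. Here $\mathcal C'=\mathrm{poly}(d,d_x,H,I,1/\tau,\log(B/(\varepsilon\delta)))$.

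**Interpretation of the guarantee.** Theorem 1 provides, on the states where actions matter, the bounded distribution mismatch that policy-gradient analyses usually assume. The rate $1/n$ is optimal both there and in the KL bound (Proposition 13). This fast rate is why the cost in Corollary 3 is nearly linear in $N'$. By (2), Theorem 2 also gives regularized suboptimality $\widetilde O(1/(\tau n))$ for all rewards in the family at once.

A uniform reference with $\tau=1/(H\sqrt n\log(2|\mathcal A|))$ gives unregularized suboptimality $\widetilde O(n^{-1/2})$. The case of a single reward therefore answers the efficiency question of Weisz et al. (2023) as a by-product.

### 4.2 Proof outline

Appendix B follows these steps.

1. **Valid directions.** There are unknown convex sets $K_h$ such that any reward dominated by $|w|_s$, with $w\in K_h$, is realizable.
2. **Relative-error regression.** The weights $\omega$ keep $\|z\|\le1$. Regression coefficients are then bounded by the *mean* of the target instead of its root mean square. This is the source of the rate $1/n$.
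3. **Planning.** Plan is nearly optimal whenever its input is near a valid direction.
4. **Calibration.** The coefficient of any valid quadratic reward is nearly a combination of such inputs.
5. **Self-bounding.** The worst coverage at one norm scale is at most a polynomial plus half the worst coverage at a larger scale. Iterating $\log_2n$ times closes the bound.
6. **Responses.** Shrinkage keeps each regression target realizable. It also makes $\hat\pi_x$ the exact response to a reward perturbation with second moment $\widetilde O(1/n)$.
7. **Upper descent.** Score errors telescope in the recursive gradient estimate.

## 5 Conclusion

With linear action gaps, the coverage that bilevel learning needs can be built once, in polynomial time and at the optimal rate. PL, feature excitation and strong regularization are then unnecessary.

The result has limits. The polynomials have high degree, realizability is assumed to be exact, and the method runs in three phases instead of a single loop. We prove optimality for the cover and the responses, but not for the upper-level exponent $3/2$.

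## Appendix A. Related Work

**All-policy realizability.** The closest work is Weisz et al. (2023), and Lemma 5(b) adapts their admissibility lemma. Mhammedi (2025) obtains efficiency relative to a classification oracle that can be NP-hard to implement. Ke et al. (2026) obtain polynomial time for deterministic transitions. These results concern one reward and do not produce a cover. Fan (2026) gives an efficient learner under linear Bellman completeness, an incomparable assumption.

Tkachuk et al. (2024) and Zheng (2026) study the offline problem. We claim no priority for offline planning from covered data. What we need from that stage is the uniform $1/n$ bound on trajectory laws and scores.

**Reward-free exploration.** Jin et al. (2020) treat tabular MDPs, and Wagenmaker et al. (2022) treat linear MDPs. In both models every bonus has a linear backup. That property fails here.

**Borrowed techniques.**

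- Plan is policy search by dynamic programming (Bagnell et al., 2003), analyzed against truncated policies in the spirit of Mhammedi et al. (2023).
- Calibrate uses multicalibration boosting (Hébert-Johnson et al., 2018; Gopalan et al., 2022).
- Predicting the past from a later state appears in Du et al. (2019).
- The weights $\omega$ are an incremental form of $\ell_1$ Lewis weights (Cohen and Peng, 2015).
- Action centering follows Krishnamurthy et al. (2018).
- Fast rates from regularization appear in Tiapkin et al. (2023).
- Algorithm 3 is a variant of SPIDER (Fang et al., 2018).

The main new steps are Lemmas 10 and 11.

## Appendix B. Main Results

We use three standard facts.

**(F1) Performance difference** (Kakade and Langford, 2002).
$$\mathbb E_\pi\sum_hr-\mathbb E_{\pi'}\sum_hr=\sum_h\mathbb E_\pi\big[Q^{\pi',r}(s_h,\pi)-Q^{\pi',r}(s_h,\pi')\big].$$

**(F2) Concentration** (Pinelis, 1994). Let $W_k$ be martingale differences in a Hilbert space. Each of the following holds with probability at least $1-2e^{-\iota}$.

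- If $\|W_k\|\le b_k$, then $\|\sum W_k\|\le(2\iota\sum b_k^2)^{1/2}$.
- If $\|W_k\|\le b$ and the conditional second moments sum to at most $v$, then $\|\sum W_k\|=O(\sqrt{v\iota}+b\iota)$.

**(F3) Change of measure.** Let $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\mathsf h^2\le\mathrm{KL}(P\|P')$. Then
$$\|\mathbb E_PW-\mathbb E_{P'}W\|\le\mathsf h\,\big(2\mathbb E_P\|W\|^2+2\mathbb E_{P'}\|W\|^2\big)^{1/2},$$
$$\mathbb E_P\|W\|^2\le2\mathbb E_{P'}\|W\|^2+2\mathsf h^2\sup\|W\|^2.$$

### B.1 Valid directions

Let $K_h$ be the set of $w$ with $\|w\|\le1$ such that every measurable $f$ on $\mathcal S_h$ with $|f(s)|\le|w|_s$ is 2-realizable.

**Lemma 5.**

(a) If $w_k\in b_kK_h$ and $|f(s)|\le\sum_k|w_k|_s$, then $f$ is $2\sum_kb_k$-realizable. Hence $K_h$ is convex and symmetric.

(b) If $r$ is $b$-realizable, its step-$h$ coefficients lie in $bK_h$.

*Proof.* For (a), split $f$ in proportion to the numbers $|w_k|_s$, and use linearity of $Q^{\pi,r}$ in $r$.

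For (b), scale so that $b=1$. Let $\theta$ be a coefficient of $(r,\pi',h)$, and let $|f(s)|\le|\theta|_s$. The numbers $\langle\psi(s,a),\theta\rangle$ have $\pi_0$-mean zero, so by (4) their range is at least $|\theta|_s$. Mixing the best and worst actions therefore gives decision rules $p^\pm$ with
$$Q^{\pi',r}(s,p^+)-Q^{\pi',r}(s,p^-)=f(s).$$
Given any $\pi$, let $\pi^\pm$ follow $\pi$ before step $h$, $p^\pm$ at step $h$, and $\pi'$ afterwards. Before step $h$ we have $Q^{\pi,f}=Q^{\pi^+,r}-Q^{\pi^-,r}$, which has a coefficient of norm at most 2. From step $h$ on, $Q^{\pi,f}$ does not depend on the action. ∎

We use both parts together without further comment. If $w\in bK_h$ and $|f|\le|w|_s$, then $f$ is $2b$-realizable and its step-$i$ coefficients lie in $2bK_i$.

### B.2 Termination and regression

**Lemma 6.** Algorithm 1 restarts at most $T-1$ times, and $\|z\|\le1$ always.

*Proof.* An added matrix $\widehat\Xi$ satisfies $\operatorname{tr}(\Lambda_h^{-1}\widehat\Xi)=\widehat{\mathbb E}\bar\ell>1$. So each restart at least doubles some $\det\Lambda_h$.

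Also $\omega\le1/\ell$, $\ell^2\ge\|\Sigma\|/\|\Lambda_h\|$ and $\|\Sigma\|\le1$. These give $\|\widehat\Xi\|\le\|\Lambda_h\|^{1/2}$, so a restart increases $\|\Lambda_h\|^{1/2}$ by at most $1/2$. After $T$ restarts we would have $2^T\le(T^2/\lambda)^{dH}$, contrary to the choice of $T$.

Thus $|\mathcal L_i|\le T$. Since $\ell$ only decreases, each stored weight satisfies $\omega\le1/\ell$ for the current $\ell$. Finally, $\|\Lambda_i^{-1/2}\psi\|\le\sqrt D\ell$. ∎

There are therefore $O(TH^2(\kappa^{-2}+MH))$ batches. Each predictor is evaluated by replaying its updates, and mixtures are nested to depth at most $T$. This proves the resource bounds in Theorem 1.

With probability at least $1-\delta$, every batch satisfies the following. Expectations are conditional on the history before the batch.

- **(E1)** For each $h$, if $\widehat{\mathbb E}\bar\ell(s_h)\le1$ then $\mathbb E\bar\ell(s_h)\le2$.
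- **(E2)** For each $h$, let $\Xi$ and $\widehat\Xi$ be the true and empirical means of $(\bar\ell/\ell^2)\Sigma$ at step $h$. Then $\pm(\widehat\Xi-\Xi)\preceq\frac\kappa{2T}(\Xi+\Lambda_h)$.
- **(E3)** If $\mathbb E\bar\ell(s_h)\le2$ for all $h$, the batch's averages of $z\chi^\top$ and $(z-m)\chi^\top$, or of $zf_u$, have Frobenius error at most $\kappa/4$.

(E1) is the Chernoff bound for variables in $[0,n]$. For (E2), conjugate by $(\Xi+\Lambda_h)^{-1/2}$. The summands become positive semidefinite, with trace at most $n$ and mean trace at most $d$. Their second moment is at most $nd$, so (F2) applies. For (E3), the summands have norm at most $3\bar\ell$ and second moment at most $18n$. The choice of $N$ allows a union bound over all batches.

Work on this event. The next lemma shows that the algorithm does not abort.

**Lemma 7.** Calibrate makes at most $16/\kappa^2$ updates. Its output satisfies $\sum_l\operatorname{tr}\Omega_l\le1$ and
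$$\Big\|\sum_lm_l\big((1,m_l)\otimes\operatorname{vec}\Omega_l\big)^\top-\mathbb E[z\chi^\top]\Big\|_F\le2\kappa.\tag{5}$$

*Proof.* Once a batch passes without a restart, (E1) gives $\mathbb E\varpi\le2$. So the potential $\mathbb E[\varpi\|z-m\|^2]$ starts at most 2.

Let $R$ be the population version of $\widehat R$. At an update, (E3) gives $\langle R,\widehat R\rangle\ge\frac34\|\widehat R\|_F^2$. Also $\|\chi\|^2\le2\varpi^2$, and projection cannot increase the potential. The potential therefore changes by at most
$$-\tfrac14\langle R,\widehat R\rangle+\tfrac1{64}\|\widehat R\|_F^2\cdot2\mathbb E\varpi\le-\tfrac18\|\widehat R\|_F^2\le-\kappa^2/8.$$

On exit, $\widehat{\mathbb E}[m\chi^\top]$ is within $\kappa+\kappa/4$ of $\mathbb E[z\chi^\top]$. Step 3 preserves both $\widehat{\mathbb E}[m\chi^\top]$ and $\widehat{\mathbb E}\varpi\le1$. ∎

From now on all objects refer to the final round. By (E1),
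$$\mathbb E_\mu\bar\ell(s_h)\le2\quad\text{for every }h\text{ and every }\mu\text{ run in the final round.}\tag{6}$$

**Lemma 8.** Let $f$ be a $b$-realizable function on $\mathcal S_h$, let $i<h$, and let $v$ be a coefficient of $(f,\pi,i)$. Under $\mu_{i,\pi}$,
$$\|v\|_{\Lambda_i}\le2Z\,\mathbb E|f|+2\sqrt\lambda b,\qquad\big\|Z\,\mathbb E[zf]-\Lambda_i^{1/2}v\big\|\le2\kappa Z\,\mathbb E|f|+2\sqrt\lambda b.$$

*Proof.* Let $\Xi_i=\sum_{(\mu,\omega)\in\mathcal L_i}\mathbb E_\mu[\omega\Sigma(s_i)]$. Since $\psi$ is centered under $\pi_0$, the baseline cancels and $Z\,\mathbb E[zf]=\Lambda_i^{-1/2}\Xi_iv$.

For each appended entry, (E2) gives $\Xi+\Lambda^{\rm old}\preceq2(\widehat\Xi+\Lambda^{\rm old})\preceq2\Lambda_i$. Summing (E2) over the entries yields $\pm(\Lambda_i-\lambda I_d-\Xi_i)\preceq\kappa\Lambda_i$. Hence
$$\big\|Z\,\mathbb E[zf]-\Lambda_i^{1/2}v\big\|\le\kappa\|v\|_{\Lambda_i}+\sqrt\lambda b.$$
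Both claims follow from $\|z\|\le1$ and $\kappa\le1/2$. ∎

### B.3 Planning near a valid direction

Let $\Pi_{\mathcal G}$ be the set of policies equal to $\pi_0$ outside $\mathcal G$. Define
$$\mathcal X(b)=\max_h\sup_{w\in bK_h,\ \pi\in\Pi_{\mathcal G}}\mathbb E_\pi\min\{|w|_{s_h},\bar\ell(s_h)\},\qquad\mathcal Y_h(w)=\sup_{\pi\in\Pi_{\mathcal G}}\mathbb E_\pi\big[\mathbf 1_{\mathcal G}|w|_{s_h}\big].$$
The function $\mathcal X$ is nondecreasing and at most $n$. Each $\mathcal Y_h$ is a seminorm. Rescaling shows that, for $w\in bK_h$, $t>0$ and $\pi\in\Pi_{\mathcal G}$,
$$\mathbb E_\pi\big[\mathbf 1_{\mathcal G}\min\{|w|_{s_h},t\ell\}\big]\le t\,\mathcal X(b/t).\tag{7}$$
In particular, $\|w\|_{\Lambda_h}\le t$ implies $\mathcal Y_h(w)\le t\,\mathcal X(b/t)$.

If $f$ is a realizable function on $\mathcal S_h$ with coefficients $v_i$ under $\pi_0$, then (F1) and (4) give
$$\sup_{\pi\in\Pi_{\mathcal G}}\mathbb E_\pi f\le\mathbb E_{\pi_0}f+\sqrt D\sum_{i<h}\mathcal Y_i(v_i).\tag{8}$$

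**Lemma 9.** Suppose Plan$(j,u)$ was run in the final round. Let $w\in bK_j$ satisfy $\|u-\Lambda_j^{1/2}w\|\le\eta$, and assume $4\sqrt\lambda b\le\kappa$. Then
$$\mathcal Y_j(w)\le2+2\sqrt DH\eta\,\mathcal X(2b/\eta).$$

*Proof.* The numbers $|\Lambda_j^{-1/2}u|_s$ and $|w|_s$ differ by at most $\eta\ell(s)$, and $\|u\|\le1$. Thus
$$0\le f_u\le\min\{|w|_s,\bar\ell\},\qquad\mathbf 1_{\mathcal G}|w|_s\le f_u+2\cdot\mathbf 1_{\mathcal G}\min\{|w|_s,\eta\ell\}.\tag{9}$$

Let $v_i\in2bK_i$ be a coefficient of $(f_u,\hat\pi,i)$. It depends only on the part of $\hat\pi$ after step $i$. Lemma 8, (E3) and (6) give
$$\|\hat v_i-v_i\|_{\Lambda_i}\le Z\kappa/4+4Z\kappa+4\sqrt\lambda b\le6Z\kappa\le\eta.$$

On $\mathcal G$, the greedy action for $\hat v_i$ therefore loses at most $2\sqrt D\min\{|v_i|_s,\eta\ell\}$ against the best action for $v_i$. Outside $\mathcal G$, all policies in $\Pi_{\mathcal G}$ agree. By (F1), (6) and (7), every $\pi\in\Pi_{\mathcal G}$ satisfies
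$$\mathbb E_\pi f_u\le2+2\sqrt D(H-1)\eta\,\mathcal X(2b/\eta).$$
By (7), the last term in (9) adds at most $2\eta\,\mathcal X(b/\eta)$. ∎

### B.4 Calibration finds valid directions

**Lemma 10.** Let $\sqrt\lambda b\le\kappa^2$, and let $w\in bK_j$ satisfy $\|w\|_{\Lambda_j}\le1$. Put $q(s)=\mathbf 1_{\mathcal G}|w|_s^2/\ell(s)$ on $\mathcal S_j$. Then
$$\sup_{\pi\in\Pi_{\mathcal G}}\mathbb E_\pi q\le c/2+c^2\eta\,\mathcal X(b/\kappa).$$

*Proof.* Note that $q\le\min\{|w|_s,\bar\ell\}$. Fix $i<j$, let $v\in2bK_i$ be a coefficient of $(q,\pi_0,i)$, and consider the output of Calibrate$(i,j)$. With $\tilde w=\Lambda_j^{1/2}w$ we have $q=\tilde w^\top\Omega\tilde w$. Define
$$p_l=\tilde w^\top\Omega_l\tilde w\ge0,\qquad U=\sum_lp_lm_lm_l^\top.$$
By Lemma 7, $\sum_lp_l\le1$.

*Step 1: first and second moments are nearly valid.* Let $y$ be any function on $\mathcal S_j$ with $|y|\le q$. It has a coefficient $v^y\in2bK_i$ under $\pi_0$. Since $Z\ge2$, we have $v^y/Z\in bK_i$. Lemma 8 and (6) give
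$$\big\|\mathbb E[zy]-\Lambda_i^{1/2}v^y/Z\big\|\le5\kappa.$$
Use this with $y=q$, and with $y=\langle m,a\rangle q$ for $\|a\|\le1$. Apply the matrix in (5) to $(1,0)\otimes\operatorname{vec}(\tilde w\tilde w^\top)$ and to $(0,a)\otimes\operatorname{vec}(\tilde w\tilde w^\top)$, both of norm at most one. We obtain
$$\Big\|\sum_lp_lm_l-\Lambda_i^{1/2}v/Z\Big\|\le7\kappa,\qquad\operatorname{dist}\big(Ua,\ \Lambda_i^{1/2}bK_i\big)\le7\kappa\quad(\|a\|\le1).\tag{10}$$

*Step 2: each heavy vector is nearly valid.* Call $l$ heavy if $p_l\ge\eta/M$. For such $l$, put $a=\sigma(U+\sigma I_d)^{-1}m_l$, so that $m_l=Ua/\sigma+a$. Since $U\succeq p_lm_lm_l^\top$,
$$\|a\|^2\le\sigma\,m_l^\top(U+\sigma I_d)^{-1}m_l\le\sigma/p_l\le\eta^2/4.$$
Also $7\kappa/\sigma=\eta/2$. So (10) supplies $w_l\in(b/\sigma)K_i$ with $\|m_l-\Lambda_i^{1/2}w_l\|\le\eta$.

The algorithm ran Plan$(i,m_l)$, and $4\sqrt\lambda b/\sigma\le4\kappa^2/\sigma\le\kappa$. Write $\mathcal X'=\mathcal X(b/\kappa)$. Since $2/(\sigma\eta)\le1/\kappa$, Lemma 9 gives
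$$\mathcal Y_i(w_l)\le2+2\sqrt DH\eta\,\mathcal X'.$$

*Step 3: the remainder is valid and small.* Let $w_0=v/Z-\sum_{l\text{ heavy}}p_lw_l$. Convexity and symmetry give $w_0\in(2b/\sigma)K_i$. The indices that are not heavy have total weight at most $\eta$. So (10) gives $\|w_0\|_{\Lambda_i}\le7\kappa+2\eta\le3\eta$, and (7) gives $\mathcal Y_i(w_0)\le3\eta\,\mathcal X'$.

Combining Steps 2 and 3, $\mathcal Y_i(v)\le Z(2+5\sqrt DH\eta\,\mathcal X')$. Insert this into (8), using (6) and $\sqrt DHZ=c/8$:
$$\sup_{\pi\in\Pi_{\mathcal G}}\mathbb E_\pi q\le2+\tfrac c8\big(2+5\sqrt DH\eta\,\mathcal X'\big)\le c/2+c^2\eta\,\mathcal X'.\qquad∎$$

### B.5 Self-bounding and the cover

**Lemma 11.** $\mathcal X(B_0)\le5c^3$.

*Proof.* Suppose $\sqrt\lambda b\le\kappa^2$, and write $\mathcal X'=\mathcal X(b/\kappa)$. For $w$ and $q$ as in Lemma 10, and $t=1/(4c)$,
$$\mathbf 1_{\mathcal G}|w|_s\le q/t+\mathbf 1_{\mathcal G}\min\{|w|_s,t\ell\}.$$
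Lemma 10, (7) and $\eta=1/(16c^4)$ then give
$$\mathcal Y_j(w)\le2c^2+\mathcal X'/(2c).\tag{11}$$

Now take $\theta\in bK_h$ and $f=\min\{|\theta|_s,\bar\ell\}$. Its coefficients $v_j$ under $\pi_0$ lie in $2bK_j$. Lemma 8 and (6) give $\|v_j\|_{\Lambda_j}\le5Z$, so (11) applies to $v_j/(5Z)$. By (8),
$$\mathcal X(b)\le2+\frac{5c}8\Big(2c^2+\frac{\mathcal X'}{2c}\Big)\le2c^3+\frac12\,\mathcal X(b/\kappa).$$

The choice of $\lambda$ lets us apply this at $b=B_0\kappa^{-k}$ for $0\le k<\lceil\log_2n\rceil$. Since $\mathcal X\le n$, we get $\mathcal X(B_0)\le4c^3+1$. ∎

*Proof of Theorem 1.* Let $\pi^*$ be optimal for $f$ at every state, with coefficients $\theta_j\in BK_j$. Let $\pi'$ equal $\pi^*$ on $\mathcal G$ and $\pi_0$ elsewhere. The one-step loss of $\pi'$ against $\pi^*$ is zero on $\mathcal G$. Outside $\mathcal G$ it is at most
$$\min\{1,\sqrt D|\theta_j|_s\}=n^{-1}\min\{\bar\ell,\ |n\sqrt D\theta_j|_s\}.$$
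By (F1), $\mathbb E_{\pi^*}f\le\mathbb E_{\pi'}f+H\mathcal X(B_0)/n$.

Let $v_j\in BK_j$ be the coefficients of $f$ under $\pi_0$. Lemma 8 gives
$$\|v_j\|_{\Lambda_j}\le t_j:=2Z\,\mathbb E_{\mu_{j,\pi_0}}f+1/n.$$
Since $B/t_j\le B_0$, (7) gives $\mathcal Y_j(v_j)\le t_j\mathcal X(B_0)$. Use (8), the identity $\mu_{1,\pi_0}=\pi_0$, and Lemma 11:
$$\mathbb E_{\pi^*}f\le H\,\mathbb E_{\bar\mu}f+5c^3\sqrt DH\big(2Z\,\mathbb E_{\bar\mu}f+1/n\big)+5c^3H/n\le5c^4\big(\mathbb E_{\bar\mu}f+1/n\big).$$

For the statement about sets, choose $w_1,\dots,w_k\in K_h$ forming a basis of $\operatorname{span}K_h$ whose absolute determinant is at least half the supremum. By Cramer's rule, every $\theta\in K_h$ has coordinates of size at most 2 in this basis. At an $\alpha$-relevant state, some $\theta\in K_h$ has $|\theta|_s\ge\alpha/(2\sqrt D)$. Hence $\mathbf 1_E\le(4\sqrt D/\alpha)\sum_i|w_i|_s$. By Lemma 5(a), $\mathbf 1_E$ is $(16d^{3/2}/\alpha)$-realizable. ∎

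### B.6 Global responses and their scores

*Proof of Theorem 2.* Condition on the event of Theorem 1. Let $\iota=\log(nBR_xHdd_x(2+1/\tau)/\delta)$. Take $\beta=c_1H^2d\sqrt{(d_x+dH)\iota}$ for a large absolute constant $c_1$.

*Step 1: uniform regression error.* Fix $j$. Condition on the other datasets and on the states $s_j^k$. Every possible target satisfies $|y_j|\le3H^2$. It is determined by $x$, a coordinate index, and at most $2H$ vectors $\hat\theta_h$ of norm at most $6nH^2B^2$. In the supremum norm it is $\mathrm{poly}(n,H,B,1/\tau)$-Lipschitz in $x$ and these vectors. The targets therefore have an $n^{-1/2}$-net of log-size $O((d_x+dH)\iota)$.

We have $\|\Gamma_j^{-1/2}\psi\|\le\sqrt De(s)$ and $\sum_ke(s_j^k)^2\le d$. Apply (F2) on the net. The discretization adds at most $2\sqrt{Dd}$. So with probability $1-\delta$, for all $j$ and all targets,
$$\Big\|\sum_k\Gamma_j^{-1/2}\big(\psi y_j-\mathbb E[\psi y_j\mid s_j^k]\big)\Big\|\le\beta-1.\tag{12}$$

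*Step 2: average leverage.* Let $e_k$ be $e$ computed from the first $k$ states only, and put $X_k=\min\{1,e_{k-1}(s_j^k)^2\}$. Since $\min(1,u)\le2\log(1+u)$, comparing determinants gives $\sum_kX_k\le2d\log(1+nB^2)$.

For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So with probability $1-\delta/H$, the conditional means of the $X_k$ sum to at most $2\sum_kX_k+2\log(H/\delta)$. Since $e\le e_{k-1}$,
$$\mathbb E_{\bar\mu}\min\{1,e(s_j)^2\}=O(d\iota/n).\tag{13}$$

*Step 3: targets stay realizable.* Consider any call Backup$(r,F)$, and put $\bar Q(s,a)=\mathbb E_{\pi_0}[y_j\mid s_j=s,a_j=a]$. We show by backward induction that $\bar Q=Q^{\tilde\pi,r}$ for some policy $\tilde\pi$. This is clear at step $H$.

Suppose it holds at step $j$. Let $\theta_j\in BK_j$ be a coefficient and put $A=\langle\psi,\theta_j\rangle$, so that $|A|\le2H$. Then $\mathbb E[\psi y_j\mid s_j]=\Sigma(s_j)\theta_j$. The ridge bias has $\Gamma_j$-norm at most one, so (12) gives $\|\hat\theta_j-\theta_j\|_{\Gamma_j}\le\beta$. Thus $|\langle\psi,\hat\theta_j\rangle-A|\le\sqrt D\beta e(s)$.

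The aggregator is 1-Lipschitz in the supremum norm. Shrinkage therefore puts $\widehat F(s)$ between $0$ and $F_s(A)$. Both numbers lie in $[\min_aA,\max_aA]$, so we can choose $\tilde\pi$ at step $j$ with $A(s,\tilde\pi)=\widehat F(s)$. At step $j-1$,
$$\bar Q=r+\mathbb E\big[\bar Q(s_j,\pi_0)+\widehat F(s_j)\mid s,a\big]=Q^{\tilde\pi,r}.\tag{14}$$
This completes the induction.

The same shrinkage bound shows that $|\widehat A-A|$ and $|\widehat F-F_s(A)|$ are at most
$$\mathrm{err}(s):=2\sqrt D\beta\min\{1,|\theta_j|_s,e(s)\}.$$
The square of this minimum lies in $[0,1]$ and is at most $|\theta_j|_s$, so it is $2B$-realizable. Theorem 1 and (13) give
$$\sup_\pi\mathbb E_\pi\Big(\sum_h\mathrm{err}(s_h)\Big)^2\le\mathcal E:=O\big(H^2D\beta^2Cd\iota/n\big).\tag{15}$$

*Step 4: trajectory laws.* For Backup$(r_x,F^\tau)$, put $\nu=\widehat A-A+\widehat F-F_s^\tau(\widehat A)$. Then $|\nu|\le3\,\mathrm{err}$, and
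$$\bar Q+\nu=\bar Q(s,\pi_0)+\widehat F(s)+\widehat A-F_s^\tau(\widehat A).$$
Hence $F_s^\tau(\bar Q+\nu)=\bar Q(s,\pi_0)+\widehat F(s)$. By (14), $\bar Q+\nu$ solves the soft Bellman recursion for $r_x+\nu$. So $\hat\pi_x$ is exactly the response to $r_x+\nu$.

Let $\mathcal J$ be the sum of the two KL divergences in the theorem. Add (2) for $(r_x,\hat\pi_x)$ and for $(r_x+\nu,\pi_x)$. Then apply (F3) and (15):
$$\tau\mathcal J=(\mathbb E_{\hat\pi_x}-\mathbb E_{\pi_x})\sum_h\nu(s_h,a_h)\le6\sqrt{\mathcal E}\,\min\{1,\sqrt{\mathcal J/2}\}.$$
Thus $\mathcal J\le\min\{18\mathcal E/\tau^2,\ 6\sqrt{\mathcal E}/\tau\}$.

*Step 5: scores.* Let $u=\partial_ir_x$, and mark the objects of its Backup call with primes. Put $\nu'(s)=\widehat F'(s)-A'(s,\hat\pi_x)$. By (14), $\bar Q'+\nu'=Q^{\hat\pi_x,u+\nu'}$. Therefore
$$A'(s,a)-A'(s,\hat\pi_x)=\mathrm{Adv}^{\hat\pi_x,u}+\mathrm{Adv}^{\hat\pi_x,\nu'}.$$
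At each step we bound three errors in $L_2(\mathbb P_{\hat\pi_x})$.

- Replacing $A'$ by $\widehat A'$ on the left costs at most $2\sqrt{\mathcal E}$, by (15).
- The term $\mathrm{Adv}^{\hat\pi_x,\nu'}$ has norm at most $\sqrt{\mathcal E}$, because conditional expectation and centering are contractions.
- The action values of $u$ under $\hat\pi_x$ and $\pi_x$ differ by at most $2H$ times the total variation between the continuation laws. The same holds for state values. By Pinsker's inequality and the chain rule, the advantages differ by at most $4H\sqrt{\mathcal J/2}\le12H\sqrt{\mathcal E}/\tau$.

Summing over steps and coordinates proves the score bound. ∎

### B.7 Upper stationarity and data accounting

*Proof of Theorem 4.* Here $\lesssim$ hides polynomials in $d_x,H,I$ and $1/\tau$. The soft recursion gives $\|\nabla Q^*\|\le H$ and
$$\nabla^2F_s^\tau(Q^*)=\mathbb E_{\pi_x}\nabla^2Q^*+\tau^{-1}\mathrm{Cov}_{\pi_x}(\nabla Q^*).$$
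Hence the Hessians of $Q^*$ and $F_s^\tau(Q^*)$ have norm at most $H+H^3/\tau$. So $S_x$, $g_x:=\nabla L+LS_x$ and $\nabla\Phi$ are bounded and Lipschitz, with constants $\lesssim1$. By clipping, $\|\widehat S_x\|\lesssim1$ and $\|\hat g_x\|\lesssim1$.

Let $\mathsf P_x$ and $\widehat{\mathsf P}_x$ be the laws of a labelled tuple under $\pi_x$ and $\hat\pi_x$. Take $R_x=1+8/\sqrt\varepsilon$. By Theorem 2, $n=\widetilde O(\varrho^{-2})$ ensures, throughout this ball,
$$\mathsf h(\mathsf P_x,\widehat{\mathsf P}_x)\le\varrho,\qquad\|\widehat S_x-S_x\|_{L_2(\widehat{\mathsf P}_x)}\le\varrho.$$

*One increment.* Let $\|x'-x\|=\varrho$, with $\varrho$ below a suitable inverse polynomial. Uniformly over tuples,
$$\Big|\frac{d\mathsf P_{x'}}{d\mathsf P_x}-1-\langle S_x,x'-x\rangle\Big|\lesssim\varrho^2.\tag{16}$$
The four laws at $x$ and $x'$ are thus within Hellinger distance $\lesssim\varrho$ of each other. By (F3), both score errors have $L_2$ norm $\lesssim\varrho$ under each law. The same then holds for the increment $W$ of Algorithm 3.

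Define $G(x)=\mathbb E_{\mathsf P_x}\hat g_x$. By (3), $\|G(x)-\nabla\Phi(x)\|\lesssim\varrho$. Moreover,
$$G(x')-G(x)=\mathbb E_{\mathsf P_x}\Big[\hat g_{x'}-\hat g_x+\Big(\frac{d\mathsf P_{x'}}{d\mathsf P_x}-1\Big)\hat g_{x'}\Big].$$
By (16) and the score bound, this differs from $\mathbb E_{\mathsf P_x}W$ by $\lesssim\varrho^2$. By (F3), sampling $W$ from $\widehat{\mathsf P}_x$ adds bias $\lesssim\varrho^2$.

*One block of $k_0$ iterations.* Let $\iota=\log(100/(\varrho\varepsilon\delta))$. The first batch of a block estimates $G$ with error $\lesssim\varrho\iota$. The later biases sum to $\lesssim k_0\varrho^2\lesssim\varrho$. The later noise is a martingale with at most $k_0^2$ terms. Each term has norm $\lesssim1/k_0$ and conditional second moment $\lesssim\varrho^2/k_0^2$. By (F2) and a union bound, with probability $1-\delta$,
$$\|v_t-\nabla\Phi(x_t)\|\le b\varrho\iota\qquad\text{for all }t\le8/(\varrho\sqrt\varepsilon),$$
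for some $b\lesssim1$. All these iterates lie in the ball of radius $R_x$.

*Descent.* Enlarge $b$ so that it bounds both $\|S_x\|$ and the smoothness constant of $\Phi$. Choose $\varrho=\widetilde\Theta(\sqrt\varepsilon/b)$ with $b\varrho\iota\le\sqrt\varepsilon/8$. Every iteration that does not stop lowers $\Phi$ by at least
$$\varrho\big(\sqrt\varepsilon/2-\sqrt\varepsilon/8\big)-b\varrho^2/2\ge\varrho\sqrt\varepsilon/4.$$
Since $|\Phi|\le1$, the algorithm stops by iteration $8/(\varrho\sqrt\varepsilon)$. At that point $\|\nabla\Phi\|\le\sqrt\varepsilon$. The number of tuples is $O(k_0^2+k_0/(\varrho\sqrt\varepsilon))=\widetilde O(\varepsilon^{-3/2})$, and $n=\widetilde O(\varepsilon^{-1})$. ∎

## Appendix C. Supporting Results

### C.1 Local realizability suffices

**Proposition 12.** Let $\alpha\in(0,1]$. Suppose (1) holds with norm bound $b$ for all policies of the form $(1-\alpha)\pi_{\rm ref}(a|s)+\alpha\pi(a|s)$. Then $r$ is $b(2/\alpha)^H$-realizable. Since $B$ enters our bounds through $\log B$, they remain polynomial.

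*Proof.* The function $Q^{\pi,r}$ is affine in the decision rule at each step. Write $\pi=\alpha^{-1}\pi'-(\alpha^{-1}-1)\pi_{\rm ref}$, where $\pi'=(1-\alpha)\pi_{\rm ref}+\alpha\pi$. Expanding at every step expresses $Q^{\pi,r}$ as a linear combination of values of permitted policies. The absolute weights sum to at most $(2/\alpha)^H$. ∎

### C.2 The rates are optimal

**Proposition 13.**

(a) Let $C\le2^{H-4}$ and $\zeta\le1/2$. Even for $d=4$, guaranteeing $\sup_\pi\mathbb E_\pi f\le C\,\mathbb E_{\bar\mu}f+\zeta$ for all 2-realizable $f$ with values in $[0,1]$, with probability above $1/2$, requires more than $1/(8\zeta)$ episodes.

(b) For $N\ge\max\{1,\tau^{-2}\}$, any learner using $N$ episodes has response KL error $\Omega(1/(\tau^2N))$ with probability at least $1/3$ on some two-step tabular MDP.

*Proof.* (a) Each step has a good state, a bad state, two actions and one-hot features. An episode starts good with probability $2\zeta$. It stays good only by playing a uniformly random secret sequence of actions, and bad states remain bad. Let $f$ indicate the final good state. Then $f$ is 2-realizable, and success requires $\mathbb E_{\bar\mu}f\ge\zeta/C$.

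With at most $1/(8\zeta)$ episodes, all of them start bad with probability at least $3/4$. On that event $\bar\mu$ is independent of the secret, so $\mathbb E_{\bar\mu}f$ has mean $\zeta2^{2-H}$. By Markov's inequality, the conditional success probability is at most $C2^{2-H}\le1/4$. The total is at most $1/2$.

(b) At the initial state, action 1 leads to a state of reward one with probability $1/2\pm t$, where $t=1/(10\sqrt N)$. Action 2 does so with probability $1/2$. All other rewards are zero, and the reference policy is uniform.

For the two signs, the laws of the data have KL divergence at most $17Nt^2$, hence total variation at most $0.3$. The responses' probabilities of action 1 differ by $\tanh(t/2\tau)\ge0.4t/\tau$. So for one sign the learner's probability is wrong by at least $0.2t/\tau$ with probability at least $1/3$. Pinsker's inequality completes the proof. ∎
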